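\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\XX{{\mathbb X}}\def\BB{{\mathbb B}}\def\RR{{\mathbb R}}\def\SS{{\mathbb S}}
\def\HH{{\mathcal H}}\def\OO{{\mathcal O}}\def\NN{{\mathcal N}}
\def\ls{\lesssim}\def\gs{\gtrsim}\def\id{\mathrm{id}}

\title{Converse Theorems for Learning Without Training:\\ The Rate of Convergence Forces the Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training-free method of Mhaskar and O'Dowd approximates a function on an unknown submanifold of a sphere by averaging the labels against one localized polynomial kernel. The formula never refers to the manifold, so one may ask whether the manifold is needed. We prove that it is, and that the rate of convergence measures its smoothness exactly.

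For an Ahlfors $q$-regular measure and any $\gamma>1$, the normalized operator of degree $n$ reproduces the coordinate functions with error $O(n^{-\gamma})$ if and only if the support is a closed submanifold of H\"older--Zygmund class $\gamma$ and the density is of class $\gamma-1$. The same rate then holds for all functions of smoothness $\gamma$. The necessity holds for every radial Schwartz kernel with nonzero integral over $q$-planes, even if it changes sign. For the unnormalized operator and $\gamma>2$, we obtain a similar characterization with no assumption on the measure. We also show that a wrong dimension parameter makes the method saturate at $n^{-2}$, with a leading error whose sign tells in which direction the parameter is wrong.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we are handed independent samples $\{(y_j,z_j)\}_{j=1}^M$, where the $y_j$ follow an unknown probability measure $\mu$ on the sphere $\SS^Q$, and are asked to estimate $f(y)=\mathbb E(z|y)$. Chapter~2 of O'Dowd's dissertation \cite{O}, based on joint work with Mhaskar \cite{MO}, answers with a formula that involves no optimization. One takes a localized polynomial kernel $\Phi_{n,q}$ designed for the $q$-dimensional sphere, and forms
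\begin{equation}\label{eq:emp}
F_n(x)=\frac1M\sum_{j=1}^Mz_j\Phi_{n,q}(x\cdot y_j),\qquad
\widehat R_n(x)=\frac{\sum_jz_j\Phi_{n,q}(x\cdot y_j)}{\sum_j\Phi_{n,q}(x\cdot y_j)}.
\end{equation}
The theory in \cite{O} concerns the first expression, and the experiments use the second. Their limits as $M\to\infty$ are
\begin{equation}\label{eq:ops}
\sigma_n(f)(x)=\int\Phi_{n,q}(x\cdot y)f(y)\,d\mu(y),\qquad R_n(f)=\frac{\sigma_n(f)}{\sigma_n(1)}.
\end{equation}
Assume that the support $\XX$ of $\mu$ is a smooth closed $q$-dimensional manifold and that $\mu$ has a density $f_0$. Then $\sigma_n(f)$ approximates $ff_0$ within $O(n^{-\gamma})$ when $ff_0$ has smoothness $\gamma<2$ \cite[Theorem~2.7.1]{O}.

These formulas make sense for every $\mu$. Moreover, trained methods do not need a manifold. Regularized least squares with Gaussian kernels, for example, has $L^2$ rates governed by the box-counting dimension of the support alone \cite{HS}. This suggests the following question.
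\begin{quote}
\emph{For which measures $\mu$ does the training-free method converge at the rate $n^{-\gamma}$?}
\end{quote}
Converse theorems in approximation theory usually recover the smoothness of the target function from a rate of convergence. Here we ask what the rate says about the domain. The answer is governed by a quantity that requires no labels, namely the error made in predicting the position of a point:
\begin{equation}\label{eq:en}
e_n=\sup_{x\in\XX}|R_n(\id)(x)-x|,\qquad \id(y)=y.
\end{equation}

\begin{theorem}[\textbf{Informal statement}]
Suppose that balls of radius $r$ centered on $\XX$ have measure comparable to $r^q$, and let $\gamma>1$. Then $e_n=O(n^{-\gamma})$ if and only if $\XX$ is a $q$-dimensional manifold without boundary of smoothness $\gamma$ and $\mu$ has a positive density of smoothness $\gamma-1$. In that case $R_n(f)=f+O(n^{-\gamma})$ on $\XX$ for every $f$ of smoothness $\gamma$.
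\end{theorem}

The precise statements have several further features.
\begin{enumerate}
\item The direct and converse theorems match for every $\gamma>1$, integers included. There is no loss in the exponent and no singular set.
\item Another radial kernel cannot enlarge the class of measures (Theorem~\ref{thm:converse}).
\item For $\sigma_n$, even the assumption on the measures of balls is a consequence of convergence (Theorem~\ref{thm:unnorm}).
\item With the correct $q$ the method does not saturate, and with a wrong $q$ it saturates at $n^{-2}$ (Theorem~\ref{thm:sat}). The choice of $q$ is explored numerically in \cite[Section~2.6.2]{O}.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:overview} sketches the argument. Section~\ref{sec:background} collects definitions and known facts. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

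We write $A\ls B$ if $A\le cB$, and $A\sim B$ if also $B\ls A$. Constants may depend on the measure, the kernel, the dimensions and the exponents, but never on $n$, $M$, the target function or the point of evaluation. Estimates involving $n$ are asserted for all sufficiently large integers $n$. An estimate involving $S$ holds for every $S>0$, with a constant depending on $S$.

\section{Related Ideas}\label{sec:related}

Direct theorems for kernel smoothing on manifolds are plentiful; see \cite{BP} for a recent account. It is known that signed radial kernels can pass the order two. This was shown for density estimation by Berenfeld and Hoffmann \cite{BH} and by Divol \cite{Di}, and for combinations of Gaussians on Besov classes by Lei, Shi and Yuan \cite{LSY}. Our direct estimate uses the same principle of vanishing moments, and on a smooth manifold it is no surprise. Its role here is to work under the exact regularity that the converse produces. For comparison, the bias bound of order $\gamma$ in \cite{BH} asks for an embedding of smoothness $\gamma+1$. All of these works assume a manifold. We are not aware of an earlier theorem that derives one from the rate of a kernel regression estimator.

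The closest converse results belong to geometric measure theory. A measure is \emph{symmetric} if every ball centered on its support has its center of mass at its center. Such measures were studied by Mattila \cite{Ma} and by Mattila and Preiss \cite{MP}, and with a nonnegative smooth cutoff by Jaye, Nazarov and Tolsa \cite{JNT}. A square-summable displacement of the center of mass characterizes rectifiability, by work of Mayboroda and Volberg \cite{MV} and of Villa \cite{Vi}. This is a first order conclusion, valid almost everywhere.

David, Kenig and Toro \cite{DKT} and Preiss, Tolsa and Toro \cite{PTT} assumed instead that the mass ratios of concentric balls converge at a H\"older rate. They obtained a $C^{1,\beta}$ manifold for some $\beta>0$, away from a singular set which can be nonempty. An anisotropic version is in \cite{Te}. Our hypothesis is on first moments, our kernels may change sign, and the conclusion is an equivalence at every order of smoothness.

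We borrow two ideas from this literature. The last step of Lemma~\ref{lem:rigid} is the argument at infinity of Mattila and Preiss. Lemma~\ref{lem:c1} follows \cite{DKT,PTT} in using moments at one scale to get flatness at a smaller scale, and it ends by quoting their parametrization theorem.

\section{An Overview of the Proof}\label{sec:overview}

The converse has three stages. First we magnify $\mu$. If $e_n=o(1/n)$, every limit measure has vanishing first moments with respect to all dilates of one radial kernel. We would like to replace this kernel by a Gaussian. Wiener's Tauberian theorem is not available, since the Mellin transform of the kernel has complex zeros whose location depends on the filter. We compare two points of the support instead. The difference of their Gaussian moments decays at large scales, so it has a Mellin transform on an open strip, where isolated zeros are harmless. Thus the moment is the same at all points, and antisymmetry makes it zero. It follows that the limit measure is flat.

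Second, we use the fact that the approximation is defined off the support. The numerator of $R_n(\id)-\id$ is a smooth vector field on the ambient space which nearly vanishes on $\XX$. By the first stage, its derivative is nondegenerate in the normal directions. This confines $\XX$ to thin slabs and makes it a $C^{1,\epsilon}$ manifold.

Third, we write $\XX$ as a graph and linearize the error about polynomial approximations of the graph and the density. The linearized system is triangular: its normal component controls the graph, and its tangential component then controls the density. Each use of it gains a fixed amount of smoothness, until $\gamma$ is reached. The same polynomial approximations give the direct theorem.

\section{Background}\label{sec:background}

Let $1\le q\le Q$ be integers and $N=Q+1$. We denote closed Euclidean balls by $\BB(x,r)$, Hausdorff measure by $\HH^d$, and the supremum norm on a set $A$ by $\|\cdot\|_A$. We set $\omega_d=\HH^d(\SS^d)$, so that $\omega_0=2$.

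\subsection{Localized Kernels}

Fix an even $C^\infty$ function $h$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. Let $\mathbb H_\ell^q$ be the space of spherical harmonics of degree $\ell$ on $\SS^q$, and let $P_\ell$ be the associated ultraspherical polynomial with $P_\ell(1)=1$. The kernel of \cite{O} is
\[
\Phi_{n,q}(t)=\sum_{\ell\ge0}h(\ell/n)\dim(\mathbb H_\ell^q)P_\ell(t).
\]
We use two known properties, for which see \cite[Section~2.6]{DX}:
\begin{gather}
|\Phi_{n,q}^{(j)}(\cos\theta)|\ls n^{q+2j}(1+n\theta)^{-S},\qquad j\ge0,\ 0\le\theta\le\pi,\label{eq:loc}\\
\frac1{\omega_q}\int_{\SS^q}\Phi_{n,q}(x\cdot y)g(y)\,d\HH^q(y)=g(x)+O_g(n^{-S}),\qquad g\in C^\infty(\SS^q),\ x\in\SS^q.\label{eq:repr}
\end{gather}

\begin{definition}
A sequence of functions $k_n(y)=K_n(|y|^2)$ on $\RR^N$ is \textbf{admissible} if the real functions $K_n$ converge in the Schwartz space of $[0,\infty)$ to some $K\not\equiv0$. We then write $k(y)=K(|y|^2)$ and
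\[
\kappa(s)=\int_0^\infty K(r^2)r^{s-1}\,dr,\qquad \operatorname{Re}s>0.
\]
\end{definition}

The function $\kappa$ is analytic and not identically zero. The integral of $k$ over a $d$-dimensional subspace is $\omega_{d-1}\kappa(d)$.

\begin{proposition}\label{prop:kernel}
There is an admissible sequence with $\Phi_{n,q}(x\cdot y)=n^qk_n(n(y-x))$ for $x,y\in\SS^Q$. It satisfies $K(0)>0$,
\begin{equation}\label{eq:moments}
\int_{\RR^q}K_n(|v|^2)|v|^{2m}\,dv=\omega_q\delta_{m,0}+O(n^{-S}),\qquad m=0,1,2,\dots,
\end{equation}
and, for a constant $c_q>0$,
\begin{equation}\label{eq:mellin}
\kappa(s)=c_q\,\frac{2^s\,\Gamma(s/2)}{\Gamma(1+(q-s)/2)}\int_{1/2}^1|h'(t)|\,t^{q-s}\,dt.
\end{equation}
In particular, $\kappa>0$ on $(0,q+2)$, and the positive zeros of $\kappa$ are $q+2,q+4,\dots$.
\end{proposition}

\begin{proof}
Put $p_n(t)=n^{-q}\Phi_{n,q}(1-t/(2n^2))$. By \eqref{eq:loc}, $|p_n^{(j)}(t)|\ls(1+t)^{-S}$ on $[0,4n^2]$. Markov's inequality on $[2n^2,4n^2]$ shows that $|p_n^{(j)}(4n^2)|\ls n^{-S}$ uniformly in $j$. By Taylor's formula, this bound persists on $[4n^2,4n^2+1]$. Hence $K_n(t)=p_n(t)h((t-4n^2)_+)$ is a bounded sequence in the Schwartz space, and it represents $\Phi_{n,q}$ as claimed.

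By the Mehler--Heine formula \cite[Theorem~8.1.1]{Sz}, $P_\ell(1-r^2/(2\ell^2))$ tends locally uniformly to the mean of $e^{ir\xi_1}$ over $\xi\in\SS^{q-1}$. Also $|P_\ell|\le1$ on $[-1,1]$, and $\ell^{1-q}\dim(\mathbb H^q_\ell)$ has a positive limit. Riemann sums now give
\[
K_n(|v|^2)\to K(|v|^2):=c\int_{\RR^q}h(|\xi|)e^{iv\cdot\xi}\,d\xi,\qquad v\in\RR^q.
\]
A bounded sequence in the Schwartz space that converges pointwise converges in that space. For $0<s<q$, the Fourier transform of $|v|^{s-q}$ is $\pi^{q/2}2^s\Gamma(s/2)\Gamma((q-s)/2)^{-1}|\xi|^{-s}$. Parseval's identity and an integration by parts give \eqref{eq:mellin} for these $s$, and analytic continuation gives the rest.

Finally, in terms of $\rho=|x-y|$, the area element of $\SS^q$ is $\omega_{q-1}\rho^{q-1}(1-\rho^2/4)^{q/2-1}d\rho$. Apply \eqref{eq:repr} to $g=\rho^{2m}h(\rho)(1-\rho^2/4)^{1-q/2}$ and substitute $|v|=n\rho$. The factor $h(|v|/n)$ can be dropped by the decay of $K_n$, which proves \eqref{eq:moments}.
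\end{proof}

\subsection{Smoothness Classes}

We write $\phi(D)$ for the Fourier multiplier with symbol $\phi$, and $S_n=h(|D|/n)$. For $s>0$, the H\"older--Zygmund class $W_s=W_s(\RR^d)$ consists of the continuous functions with
\[
\|g\|_{W_s}=\|g\|_\infty+\sup_{n\ge1}n^s\|g-S_ng\|_\infty<\infty.
\]
It is the usual H\"older class when $s$ is not an integer. It is an algebra, and is preserved by composition with smooth functions on the left. If $s>1$ and $u\in W_s(\RR^d;\RR^{N-d})$, then $f\mapsto f(\cdot,u(\cdot))$ is bounded from $W_s(\RR^N)$ to $W_s(\RR^d)$. We refer to \cite{Tr,BL} for these standard facts. For compact $\XX\subset\RR^N$, we let $W_s(\XX)$ be the space of restrictions of functions in $W_s(\RR^N)$, with the quotient norm.

\begin{proposition}\label{prop:W}
{\rm (a)} Let $g\in W_s$ and $a\in\RR^d$. Let $p(v)$ be the sum of the Taylor terms of $g(a+v)$ of degree $<s$ and, if $s$ is an integer, those of $(S_ng)(a+v)$ of degree $s$. The former have coefficients $O(\|g\|_{W_s})$, the latter have coefficients $O(\|g\|_{W_s}\log n)$, and
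\[
|g(a+\zeta/n)-p(\zeta/n)|\ls n^{-s}(1+|\zeta|)^{s+1}\|g\|_{W_s},\qquad\zeta\in\RR^d.
\]
If $s>1$, the gradient in $\zeta$ of this difference obeys the same bound.

{\rm (b)} Let $\phi\in C_c^\infty(\RR^d\setminus\{0\})$ be radial, nonnegative and not zero. Suppose that $g\in L^\infty$ and $|\phi(D/n)g|\ls n^{-s}$ on a ball. Then on every smaller concentric ball, $g$ agrees almost everywhere with a function in $W_s$.
\end{proposition}

\begin{proof}
For nonintegral $s$, part (a) is Taylor's theorem. For integral $s$, apply Taylor's theorem to $S_ng$. When $\|g\|_{W_s}=1$, Bernstein's inequality on dyadic blocks gives the required bounds $\|\nabla^j(g-S_ng)\|_\infty\ls n^{j-s}$ for $j<s$, $\|\nabla^sS_ng\|_\infty\ls\log n$, and $\|\nabla^{s+1}S_ng\|_\infty\ls n$. For the gradient, apply the result to $\nabla g\in W_{s-1}$.

For (b), let $g_j=(S_{2^{j+1}}-S_{2^j})g$. For large $j$, the support of this multiplier is covered by boundedly many sets $\{\phi(\xi/n)\ge\frac12\max\phi\}$ with integers $n\sim2^j$. So $g_j$ is a bounded sum of convolutions of the functions $\phi(D/n)g$ with Schwartz kernels at the scale $2^{-j}$. Hence $|\nabla^ig_j|\ls2^{j(i-s)}$ on smaller balls, for every $i\ge0$. After multiplication by a cutoff, a series with these bounds has its sum in $W_s$.
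\end{proof}

\subsection{Measures}

Let $\mu$ be a Borel probability measure on $\RR^N$ with compact support $\XX$. Following \cite[Definition~4.4.1]{O}, we call $\mu$ \textbf{detectable} with exponent $\alpha$ if it is Ahlfors regular:
\[
\mu(\BB(x,r))\sim r^\alpha,\qquad x\in\XX,\ 0<r\le1.
\]
We always take $0<\alpha<N$, and $\alpha$ need not be an integer. Summation over dyadic annuli gives
\begin{equation}\label{eq:annuli}
n^\alpha\int(1+n|y-x|)^{-\alpha-1}\,d\mu(y)\ls1,\qquad x\in\RR^N.
\end{equation}

Given $x_j\in\XX$ and integers $n_j\to\infty$, let $\mu_j$ be the image of $n_j^\alpha\mu$ under $y\mapsto n_j(y-x_j)$. If $\mu$ is detectable, a subsequence converges weakly, and we call its limit $\nu$ a \textbf{blow-up} of $\mu$. The support of $\nu$ contains $0$, and $\nu(\BB(x,r))\sim r^\alpha$ for all $x$ in this support and all $r>0$. Along the subsequence, the supports converge locally in the Hausdorff distance, and $\int g_j\,d\mu_j\to\int g\,d\nu$ whenever $g_j\to g$ in the Schwartz space. We call $\nu$ \textbf{flat} if $\alpha$ is an integer and $\nu$ is a positive multiple of Lebesgue measure on an $\alpha$-dimensional subspace.

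\begin{definition}\label{def:regular}
Let $\gamma>1$ and let $1\le d<N$ be an integer. We say that $\mu$ is \textbf{$\gamma$-smooth of dimension $d$} if every point of $\XX$ has an open neighborhood $\OO$ on which, after a rigid motion, $\mu$ coincides with the image of $w(a)\,da$ under $\psi(a)=(a,u(a))$, where
\[
u\in W_\gamma(\RR^d;\RR^{N-d}),\qquad w\in W_{\gamma-1}(\RR^d),\qquad w>0\text{ on }\psi^{-1}(\OO).
\]
\end{definition}

Such a measure is detectable with exponent $d$, and $\XX$ is a compact submanifold without boundary. We define its \textbf{density} $f_0$ by $d\mu=\omega_d^{-1}f_0\,d\HH^d$. With $J(B)=\det(I+B^TB)^{1/2}$, we have $f_0\circ\psi=\omega_dw/J(\nabla u)$, so $f_0$ is positive and has smoothness $\gamma-1$.\footnote{With this normalization $\sigma_n(1)\to f_0$ when $d=q$. If the density is taken relative to the volume measure of total mass one, as in \cite{O}, the limit has an additional factor $\omega_q/\HH^q(\XX)$. The factor cancels in $R_n$.}

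\begin{proposition}[{\cite[Section~9]{DKT}, \cite[Proposition~2.4]{PTT}}]\label{prop:DKT}
Let $\XX\subset\RR^N$ be compact, $0<d<N$ and $0<\epsilon\le1$. Assume the following, uniformly for $x\in\XX$ as $r\to0$.
\begin{enumerate}
\item For some $d$-plane $\Pi$ through $x$, the Hausdorff distance between $\XX\cap\BB(x,r)$ and $\Pi\cap\BB(x,r)$ is $o(r)$.
\item The set $\XX\cap\BB(x,r)$ lies within $O(r^{1+\epsilon})$ of some $d$-plane through $x$.
\end{enumerate}
The planes may depend on $r$. Then $\XX$ is a $d$-dimensional $C^{1,\epsilon}$ submanifold without boundary.
\end{proposition}

\section{Main Results}\label{sec:main}

We agree that the error of $R_n$ is infinite if its denominator vanishes somewhere on $\XX$. Our main theorem allows the dimension $\alpha$ of the data to differ from the parameter $q$ of the kernel.

\begin{theorem}\label{thm:main}
Let $\mu$ be a detectable measure on $\SS^Q$ with exponent $\alpha\notin\{q+2,q+4,\dots\}$. Let $\gamma>1$, with $\gamma\ne2$ if $\alpha\ne q$. The following are equivalent.
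\begin{enumerate}
\item[\rm(a)] $\|R_n(f)-f\|_\XX\ls n^{-\gamma}\|f\|_{W_\gamma(\XX)}$ for all $f\in W_\gamma(\XX)$.
\item[\rm(b)] $e_n\ls n^{-\gamma}$.
\item[\rm(c)] $\alpha$ is an integer, $\mu$ is $\gamma$-smooth of dimension $\alpha$, and $\alpha=q$ if $\gamma>2$.
\end{enumerate}
\end{theorem}

The excluded exponents are the zeros of $\kappa$. For these the leading term of the denominator vanishes even on a smooth manifold, by Lemma~\ref{lem:direct}(a).

The necessity of a manifold is not a peculiarity of $\Phi_{n,q}$. For any admissible sequence, set
\[
R_n(f)(x)=\int k_n(n(y-x))f(y)\,d\mu(y)\Big/\int k_n(n(y-x))\,d\mu(y),
\]
and define $e_n$ by \eqref{eq:en}. This includes \eqref{eq:ops}, as well as the Nadaraya--Watson operator with bandwidth $1/n$ and any nonzero radial Schwartz kernel.

\begin{theorem}\label{thm:converse}
Let $\{k_n\}$ be admissible, and let $\mu$ be a detectable measure on $\RR^N$ with exponent $\alpha$.
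\begin{enumerate}
\item[\rm(a)] If $e_n=o(1/n)$, then $\alpha$ is an integer and every blow-up of $\mu$ is flat.
\item[\rm(b)] If $\kappa(\alpha)\ne0$, $\gamma>1$ and $e_n\ls n^{-\gamma}$, then $\mu$ is $\gamma$-smooth of dimension $\alpha$.
\end{enumerate}
\end{theorem}

Together, the two theorems say that if any such kernel attains the rate $n^{-\gamma}$ for a measure on the sphere, then so does $\Phi_{n,\alpha}$. There is also a purely geometric consequence.

\begin{corollary}\label{cor:mass}
Let $\mu$ be detectable and $\gamma>1$. Suppose that for $x\in\XX$ and $r\le1$, the center of mass of $\mu|_{\BB(x,r)}$ lies within $cr^\gamma$ of $x$. Then $\mu$ is $\gamma$-smooth.
\end{corollary}

The remaining results concern $\Phi_{n,q}$. The first identifies the obstruction that appears when $q$ is wrong.

\begin{theorem}\label{thm:sat}
Let $\mu$ be a measure on $\SS^Q$ that is $\gamma$-smooth of dimension $d\notin\{q+2,q+4,\dots\}$ for some $\gamma>1$. Then, uniformly for $x\in\XX$,
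\begin{equation}\label{eq:sat}
\lim_{n\to\infty}n^2\bigl(1-x\cdot R_n(\id)(x)\bigr)=\frac{d(q-d)}2\cdot\frac{\int_{1/2}^1|h'(t)|t^{q-d-2}\,dt}{\int_{1/2}^1|h'(t)|t^{q-d}\,dt}.
\end{equation}
If $d\ne q$ and $\gamma>2$, then $e_n\sim n^{-2}$.
\end{theorem}

Thus the predicted position moves inward when $q$ is too large and outward when $q$ is too small. The limit depends on neither the shape of the manifold nor the density.

For the operator $\sigma_n$, we need no hypothesis on the measure.

\begin{theorem}\label{thm:unnorm}
Let $\mu$ be any Borel probability measure on $\SS^Q$, let $f_0:\XX\to(0,\infty)$ be any function, and let $\gamma>2$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\|\sigma_n(f)-ff_0\|_\XX\ls n^{-\gamma}\|f\|_{W_\gamma(\XX)}$ for all $f\in W_\gamma(\XX)$.
\item[\rm(b)] $\|\sigma_n(f)-ff_0\|_\XX\ls n^{-\gamma}$ for $f=1$ and for the $Q+1$ coordinate functions.
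\item[\rm(c)] $\mu$ is $\gamma$-smooth of dimension $q$, its density is $f_0$, and $f_0\in W_\gamma(\XX)$.
\end{enumerate}
For $1<\gamma\le2$, {\rm(b)} still implies that $\mu$ is $\gamma$-smooth of dimension $q$ with density $f_0$.
\end{theorem}

Comparing this with Theorem~\ref{thm:main}, we see that normalization saves exactly one derivative of the density when $\gamma>2$. Our last theorem passes to finite data.

\begin{theorem}\label{thm:sample}
Let $\mu$ be a detectable measure on $\SS^Q$ with exponent $q$. Let $\gamma>1$ and $n=\lfloor(M/\log M)^{1/(q+2\gamma)}\rfloor$.
\begin{enumerate}
\item[\rm(a)] If $\mu$ is $\gamma$-smooth, $|z|\le1$ and $f\in W_\gamma(\XX)$, then for large $M$, with probability at least $1-1/M$,
\begin{equation}\label{eq:sample}
\|\widehat R_n-f\|_\XX\ls\bigl(1+\|f\|_{W_\gamma(\XX)}\bigr)\Bigl(\frac{\log M}M\Bigr)^{\gamma/(q+2\gamma)}.
\end{equation}
\item[\rm(b)] Conversely, suppose that for the noiseless labels $z_j=y_j$ and all large $M$, the estimate \eqref{eq:sample} holds with probability at least $1/2$. Then $\mu$ is $\gamma$-smooth.
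\end{enumerate}
\end{theorem}

\begin{example}
Consider the uniform measure on a spherical cap, on two crossing great circles, or on an Ahlfors regular Cantor set of nonintegral dimension. Each has a blow-up that is not flat. By Theorem~\ref{thm:converse}(a), no admissible kernel achieves $e_n=o(1/n)$ for any of them.\qed
\end{example}

\begin{example}
Let $s>1$ be nonintegral, $g(\theta)=\sum_{j\ge1}2^{-js}\cos(2^j\theta)$, and $q=1$. For normalized arc length on the curve in $\SS^2$ with longitude $\theta$ and latitude $g(\theta)$, we have $e_n\ls n^{-\gamma}$ exactly when $\gamma\le s$. For the equator with density proportional to $2+g$, the condition is $\gamma\le s+1$.\qed
\end{example}

\section{Proofs}\label{sec:proofs}

Until Section~\ref{sec:unnorm}, $\{k_n\}$ is an admissible sequence and $\mu$ is detectable with exponent $\alpha$. We put $\Lambda_n(y)=k_n(y)y$ and $\Lambda(y)=k(y)y$. For $x\in\RR^N$, let
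\[
Z_n(x)=n^\alpha\int k_n(n(y-x))\,d\mu(y),\qquad V_n(x)=n^{\alpha-1}\int\Lambda_n(n(y-x))\,d\mu(y).
\]
Then $R_n(\id)-\id=V_n/Z_n$, and $|Z_n|\ls1$ by \eqref{eq:annuli}. Hence $\|V_n\|_\XX\ls e_n$. We will prove Theorem~\ref{thm:converse} with $\|V_n\|_\XX$ in place of $e_n$, and later use it in this stronger form.

\subsection{Flatness}

\begin{lemma}\label{lem:rigid}
Let $\nu$ be a measure with support $\Sigma\ni0$ such that $\nu(\BB(x,r))\sim r^\alpha$ and
\begin{equation}\label{eq:sym}
\int k\Bigl(\frac{y-x}r\Bigr)(y-x)\,d\nu(y)=0
\end{equation}
for all $x\in\Sigma$ and $r>0$. Then $\nu$ is flat.
\end{lemma}

\begin{proof}
For $x\in\RR^N$ and $s>0$, let
\[
b_x(s)=s^{-\alpha-1}\int e^{-|y-x|^2/(2s^2)}(y-x)\,d\nu(y).
\]
The growth bound on $\nu$ gives $|\nabla_x^jb_x(s)|\ls s^{-j}$ for $j\ge0$.

\emph{Step 1: $b_x$ is the same for all $x\in\Sigma$.} Let $x\in\Sigma$ and $r>0$. Fubini's theorem, the substitution $s=r|y-x|/t$, and \eqref{eq:sym} give
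\[
\int_0^\infty b_x(s)K\Bigl(\frac{s^2}{r^2}\Bigr)s^\alpha\,ds
=\int_0^\infty e^{-t^2/(2r^2)}\int k\Bigl(\frac{y-x}t\Bigr)(y-x)\,d\nu(y)\,\frac{dt}t=0.
\]
The left side therefore also vanishes with $H=b_x-b_0$ in place of $b_x$. Multiply this identity by $r^{\lambda-\alpha-2}$ and integrate over $r>0$. Since $|H(s)|\ls\min(1,|x|/s)$, the double integral converges absolutely for $0<\operatorname{Re}\lambda<1$, and we obtain
\[
\kappa(\alpha+1-\lambda)\int_0^\infty H(s)s^{\lambda-1}\,ds=0.
\]
Both factors are analytic on this strip, and the first has isolated zeros. So the Mellin transform of $H$ vanishes, and $H=0$.

\emph{Step 2: $b_0=0$.} Fix $s$, and let $\chi(x)=e^{-|x|/R}$ with $R\ge1$. By antisymmetry,
\[
\iint\chi(x)\chi(y)e^{-|y-x|^2/(2s^2)}(y-x)\,d\nu(y)\,d\nu(x)=0.
\]
Replace $\chi(y)$ by $\chi(x)$, using $|\chi(y)-\chi(x)|\le R^{-1}\chi(x)|y-x|e^{|y-x|}$. By Step 1, we get $|b_0(s)|\int\chi^2d\nu\le c(s)R^{-1}\int\chi^2d\nu$. Now let $R\to\infty$.

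\emph{Step 3: $\nu$ is flat.} Let $\Pi$ be the linear span of $\Sigma$, let $d=\dim\Pi$, and put
\[
Y(s)=\int e^{-|y|^2/(2s^2)}d\nu(y)\sim s^\alpha,\qquad C_s=\frac1{s^2Y(s)}\int yy^Te^{-|y|^2/(2s^2)}d\nu(y).
\]
The derivative of $x\mapsto b_x(s)$ at $0$ is $s^{-\alpha-1}Y(s)(C_s-I)$. For $x\in\Sigma$ we have $b_x=b_0=0$, so Taylor's theorem gives $|(C_s-I)x|\ls|x|^2/s$. Also $C_s=0$ on $\Pi^\perp$. Hence $sY'(s)/Y(s)=\operatorname{tr}C_s\to d$ as $s\to\infty$, which forces $\alpha=d$.

It follows that $\nu$ is absolutely continuous on $\Pi$, so $\Sigma$ has positive Lebesgue measure in $\Pi$. The real analytic function $x\mapsto b_x(s)$ vanishes on $\Sigma$, and hence on $\Pi$. It is a multiple of the gradient of $e^{-|\cdot|^2/(2s^2)}*\nu$, so this convolution is constant on $\Pi$. Letting $s\to0$ shows that $\nu$ is invariant under the translations of $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(a)]
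Let $\nu$ be the blow-up along $(x_j,n_j)$, let $x$ be in its support, and let $r>0$. Choose $x_j'\in\XX$ with $n_j(x_j'-x_j)\to x$, and put $m_j=\lceil n_j/r\rceil$. Then
\[
0=\lim_{j\to\infty}m_jV_{m_j}(x_j')=r^{-\alpha}\int\Lambda\Bigl(\frac{y-x}r\Bigr)d\nu(y).
\]
Thus Lemma~\ref{lem:rigid} applies.
\end{proof}

\begin{lemma}\label{lem:c1}
Suppose that $\kappa(\alpha)\ne0$, $\gamma>1$ and $\|V_n\|_\XX\ls n^{-\gamma}$. Then $\XX$ is a $C^{1,\epsilon}$ submanifold of dimension $d=\alpha$ without boundary, where $\epsilon=(\gamma-1)/(\gamma+1)$.
\end{lemma}

\begin{proof}
All blow-ups are flat. The first condition of Proposition~\ref{prop:DKT} follows, since a sequence $(x_j,r_j)$ violating it would produce, with $n_j=\lceil1/r_j\rceil$, a blow-up whose support is not a $d$-plane.

Suppose that the blow-up along $(x_j,n_j)$ is $c\,\HH^d|_\Pi$. Then
\[
\nabla V_{n_j}(x_j)\to-c\int_\Pi\nabla\Lambda\,d\HH^d=-c\,\omega_{d-1}\kappa(d)P_{\Pi^\perp},
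\]
where $P_{\Pi^\perp}$ is the orthogonal projection. Indeed, derivatives along $\Pi$ integrate to zero, while $\nabla\Lambda(y)\xi=k(y)\xi$ for $y\in\Pi$ and $\xi\perp\Pi$. By compactness, the $N-d$ largest singular values of $\nabla V_n(x)$ are $\gs1$ for all $x\in\XX$ and all large $n$.

Let $\Pi_{n,x}$ be spanned by the right singular vectors of the other $d$ singular values. By \eqref{eq:annuli}, $|\nabla^2V_n|\ls n$ on $\RR^N$. For $y\in\XX\cap\BB(x,r)$, Taylor's theorem therefore gives
\[
\operatorname{dist}(y-x,\Pi_{n,x})\ls|\nabla V_n(x)(y-x)|\ls|V_n(y)|+|V_n(x)|+nr^2\ls n^{-\gamma}+nr^2.
\]
With $n=\lceil r^{-2/(\gamma+1)}\rceil$, the right side is $O(r^{1+\epsilon})$. This is the second condition of Proposition~\ref{prop:DKT}.
\end{proof}

\subsection{Local Coordinates}\label{sec:coords}

Suppose that on an open set $\OO$, the measure $\mu$ is the image of $w(a)\,da$ under $\psi(a)=(a,u(a))$. Here $u\in W_\beta(\RR^d;\RR^{N-d})$ with $\beta>1$, and $w$ is bounded on $\RR^d$ and positive on $\psi^{-1}(\OO)$. We let $a$ range over a compact subset of $\psi^{-1}(\OO)$, and write
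\[
B=\nabla u(a),\qquad Av=(v,Bv).
\]
Given a function $f$ on $\XX$, let $g$ be a Lipschitz function on $\RR^d$ that agrees with $f\circ\psi$ on $\psi^{-1}(\OO)$. We rescale by
\[
U(\zeta)=n\bigl(u(a+\zeta/n)-u(a)\bigr),\quad G(\zeta)=n\bigl(g(a+\zeta/n)-g(a)\bigr),\quad\Omega(\zeta)=w(a+\zeta/n),
\]
and define
\[
T(U,\Omega,G)(\zeta)=\int_{\RR^d}k_n\bigl(v,U(\zeta+v)-U(\zeta)\bigr)\bigl(G(\zeta+v)-G(\zeta)\bigr)\Omega(\zeta+v)\,dv.
\]
For $|\zeta|\le cn$ with $c$ small, and $x=\psi(a+\zeta/n)$, a change of variables and the decay of $k_n$ give
\begin{equation}\label{eq:T}
n^{d+1}\int k_n(n(y-x))\bigl(f(y)-f(x)\bigr)\,d\mu(y)=T(U,\Omega,G)(\zeta)+O(n^{-S}).
\end{equation}

We write $O^*(\delta)$ for a function of $\zeta\in\RR^d$ bounded by $c\,\delta(1+|\zeta|)^c$, with $c$ independent of $a$ and $n$. The following observation will be used repeatedly. Every derivative of $k_n$ or $\Lambda_n$ at a point $(v,y')$ is $O((1+|v|)^{-S})$, \emph{whatever the value of $y'$}. We may therefore apply Taylor's theorem in the second argument under the integral sign, and integration in $v$ preserves $O^*$ bounds.

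Assume now that $w\in W_{\beta-1}$. Proposition~\ref{prop:W}(a) gives decompositions $U=\tilde U+\dot U$ and $\Omega=\tilde\Omega+\dot\Omega$, where $\tilde U$ and $\tilde\Omega$ are polynomials of bounded degree, $\tilde U-B\zeta$ has no constant or linear term, and
\begin{equation}\label{eq:split}
\dot U,\ \nabla\dot U,\ \dot\Omega=O^*(n^{1-\beta}),\qquad
\tilde U-B\zeta,\ \nabla\tilde U-B,\ \tilde\Omega-w(a)=O^*(\eta_n).
\end{equation}
Here $\eta_n$ is $0$, $n^{-1}\log n$, or $n^{-1}$, according as $\beta<2$, $\beta=2$, or $\beta>2$. If $g\in W_s$ with $s>1$, we split $G=\tilde G+\dot G$ in the same way as $U$, with $s$ in place of $\beta$.

\begin{lemma}\label{lem:poly}
Let $P=O^*(1)$ be a polynomial of bounded degree.
\begin{enumerate}
\item[\rm(a)] The function $T(\tilde U,\tilde\Omega,P)$ is the sum of a polynomial and a term $O^*(n^{-S})$.
\item[\rm(b)] For the kernels of Proposition~\ref{prop:kernel} and $d=q$,
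\[
\int_{\RR^q}k_n(v,\tilde U(v))P(v)\,dv=\frac{\omega_qP(0)}{J(B)}+O(n^{-S}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $S$ to be an integer. Note that $\eta_n\ls n^{-1/2}$.

For (a), expand $k_n$ in its second argument about $Bv$, to order $2S$. The increment $\tilde U(\zeta+v)-\tilde U(\zeta)-Bv$ is a polynomial in $(\zeta,v)$ with coefficients $O(n^{-1/2})$, so the remainder contributes $O^*(n^{-S})$. Every other term is a Schwartz function of $v$ times a polynomial in $(\zeta,v)$, and it integrates to a polynomial in $\zeta$.

For (b), write $|v|^2+|\tilde U(v)|^2=|Av|^2+E(v)$. The polynomial $E$ has coefficients $O(n^{-1/2})$ and no terms of degree less than $3$. Expand $K_n$ about $|Av|^2$. All intermediate points are at least $|v|^2$, so up to $O(n^{-S})$ the integral equals
\[
\sum_{j<2S}\frac1{j!}\int K_n^{(j)}(|Av|^2)E(v)^jP(v)\,dv.
\]
Take $(A^TA)^{1/2}v$ as the new variable; the Jacobian is $J(B)$. In the $j$th term every monomial has degree at least $3j$ and a bounded coefficient. Monomials of odd degree integrate to zero. A monomial of degree $2m$ gives a multiple of
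\[
\int_0^\infty K_n^{(j)}(t)t^{m+q/2-1}\,dt=c_{j,m}\int_0^\infty K_n(t)t^{m-j+q/2-1}\,dt,
\]
by $j$ integrations by parts. Since $2m\ge3j$, we have $m>j$ unless $m=j=0$. By \eqref{eq:moments}, all terms are $O(n^{-S})$ except the one with $m=j=0$, which gives the stated main term.
\end{proof}

\subsection{Direct Estimates}

\begin{lemma}\label{lem:direct}
Let $\mu$ be $\gamma$-smooth of dimension $d$ with density $f_0$, and let $\eta_n$ be as in \eqref{eq:split} with $\beta=\gamma$. The following hold uniformly for $x\in\XX$.
\begin{enumerate}
\item[\rm(a)] For $m=0,1$,
\[
n^{d+2m}\int k_n(n(y-x))|y-x|^{2m}\,d\mu(y)\to\frac{\omega_{d-1}}{\omega_d}\kappa(d+2m)f_0(x).
\]
\item[\rm(b)] For $f\in W_\gamma(\XX)$,
\[
\Bigl|n^d\int k_n(n(y-x))\bigl(f(y)-f(x)\bigr)d\mu(y)\Bigr|\ls(n^{-\gamma}+n^{-1}\eta_n)\|f\|_{W_\gamma(\XX)}.
\]
For the kernels of Proposition~\ref{prop:kernel} and $d=q$, the term $n^{-1}\eta_n$ can be omitted.
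\item[\rm(c)] For the kernels of Proposition~\ref{prop:kernel}, $d=q$ and $\gamma>2$,
\[
n^q\int_\XX k_n(n(y-x))\,d\HH^q(y)=\omega_q+O(n^{-\gamma}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness it suffices to work in one chart, with $x=\psi(a)$. By \eqref{eq:split}, the left side of (a) tends uniformly to
\[
w(a)\int k(Av)|Av|^{2m}\,dv=\frac{w(a)}{J(B)}\,\omega_{d-1}\kappa(d+2m),
\]
as claimed.

For (b), normalize $f$, extend it to $\RR^N$, and take $g=f\circ\psi\in W_\gamma$. Then \eqref{eq:split} gives
\[
T(U,\Omega,G)(0)=T(\tilde U,\tilde\Omega,\tilde G)(0)+O(n^{1-\gamma}).
\]
The first term on the right differs by $O(\eta_n)$ from $w(a)\int k_n(Av)\,\nabla g(a)\cdot v\,dv=0$. In the special case it is $O(n^{-S})$, by Lemma~\ref{lem:poly}(b) with $P=\tilde G\tilde\Omega$, because $\tilde G(0)=0$. Now use \eqref{eq:T}.

The left side of (c) is $\mathcal A(U)+O(n^{-S})$, where
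\[
\mathcal A(U)=\int k_n(v,U(v))J(\nabla U(v))\,dv.
\]
The function $J$ is smooth, with derivatives of polynomial growth. Expanding it about $B$ replaces $J(\nabla\tilde U)$, up to $O^*(n^{-S})$, by a polynomial $P=O^*(1)$ with $P(0)=J(B)$. So $\mathcal A(\tilde U)=\omega_q+O(n^{-S})$ by Lemma~\ref{lem:poly}(b).

Since $\gamma>2$, the functions $\tilde U+t\dot U-Bv$, $0\le t\le1$, and their gradients are $O^*(1/n)$. Hence $\mathcal A(U)-\mathcal A(\tilde U)$ differs by $O(n^{-1}n^{1-\gamma})$ from the first variation of $\mathcal A$ at $Bv$ in the direction $\dot U$. With $\Xi=(A^TA)^{-1}B^T\dot U$, this variation is
\[
J(B)\int\Bigl(2K_n'(|Av|^2)\,Bv\cdot\dot U+K_n(|Av|^2)\operatorname{div}\Xi\Bigr)dv
=J(B)\int\operatorname{div}\bigl(K_n(|Av|^2)\,\Xi\bigr)\,dv=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
On the sphere, $1-x\cdot y=|y-x|^2/2$. By Lemma~\ref{lem:direct}(a), the limit in \eqref{eq:sat} is $\kappa(d+2)/(2\kappa(d))$, and \eqref{eq:mellin} gives its value. If $d\ne q$, the limit is not zero, so $e_n\gs n^{-2}$. If $\gamma>2$, parts (a) and (b) of the lemma give $e_n\ls n^{-2}$.
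\end{proof}

\subsection{Higher Smoothness}\label{sec:boot}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(b)]
Let $d$ and $\epsilon$ be as in Lemma~\ref{lem:c1}, and note that $1+\epsilon<\gamma$. Fix a point of $\XX$. After a rigid motion, it is the origin, and near it $\XX$ is the graph of some $u\in W_{1+\epsilon}$ with $\nabla u(0)=0$. By detectability, the projection of this part of $\mu$ to $\RR^d$ has a density $w\sim1$ near $0$. We are thus in the setting of Section~\ref{sec:coords}, with $a$ in a small ball about $0$. We will shrink this ball and $\OO$ finitely many times. Each time, we replace $u$ and $w$ by smoother functions on $\RR^d$ that agree with them near $0$.

For $f=\id$ we have $G(\zeta)=(\zeta,U(\zeta))$, and $T$ becomes
\[
\NN(U,\Omega)(\zeta)=\int\Lambda_n\bigl(v,U(\zeta+v)-U(\zeta)\bigr)\Omega(\zeta+v)\,dv.
\]
By \eqref{eq:T} and the hypothesis, this is $O(n^{1-\gamma})$ for $|\zeta|\le cn$. It is $O(1)$ for all $\zeta$. Therefore
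\begin{equation}\label{eq:hyp}
\NN(U,\Omega)=O^*(n^{1-\gamma}).
\end{equation}

\emph{Step 1: two convolution operators.} For $H$ of polynomial growth, define
\[
L_0H(\zeta)=\int k_n(Av)\bigl(H(\zeta+v)-H(\zeta)\bigr)dv,\qquad L_1H(\zeta)=\int k_n(Av)\,v\,H(\zeta+v)\,dv.
\]
Their symbols are $m_{n,B}(\xi)-m_{n,B}(0)$ and $-i\nabla m_{n,B}(\xi)$, where $m_{n,B}(\xi)=\int k_n(Av)e^{iv\cdot\xi}dv$. As $n\to\infty$ and $B\to0$, $m_{n,B}$ converges in the Schwartz space to a nonconstant radial function $m$. There is a closed annulus, not containing $0$, on which $m\ne m(0)$ and $\nabla m\ne0$. For large $n$ and small $|a|$, both symbols are bounded away from zero on this annulus.

Fix $\phi$ as in Proposition~\ref{prop:W}(b), supported in the annulus. Dividing by the symbols, we can write $\phi(D)=\Theta_0L_0=\Theta_1\cdot L_1$. The operators $\Theta_i$ are convolutions with kernels in a bounded subset of the Schwartz space. They annihilate polynomials, since their symbols vanish near $0$. Thus, for $i=0,1$,
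\begin{equation}\label{eq:ell}
L_iH=\text{polynomial}+O^*(\delta)\quad\Longrightarrow\quad\phi(D)H=O^*(\delta).
\end{equation}

\emph{Step 2: the density is H\"older continuous.} Since $U=B\zeta+O^*(n^{-\epsilon})$ and $\Omega$ is bounded,
\[
\NN(U,\Omega)=AL_1\Omega+O^*(n^{-\epsilon}).
\]
By \eqref{eq:hyp} and \eqref{eq:ell}, $\phi(D)\Omega=O^*(n^{-\epsilon})$. At $\zeta=0$ this reads $|\phi(D/n)w(a)|\ls n^{-\epsilon}$. By Proposition~\ref{prop:W}(b), we may take $w\in W_\epsilon$.

\emph{Step 3: improvement.} Put $\theta=\min(\epsilon,1/2)$. Suppose that $u\in W_\beta$ and $w\in W_{\beta-1}$ with $1+\epsilon\le\beta<\gamma$. We show that the same holds near $0$ with $\beta'=\min(\gamma,\beta+\theta)$ in place of $\beta$. Starting from Step 2, finitely many repetitions then prove the theorem.

By \eqref{eq:split}, the whole segment from $(\tilde U,\tilde\Omega)$ to $(U,\Omega)$ lies within $O^*(n^{-\theta})$ of $(B\zeta,w(a))$. Along this segment we may replace the derivative of $\NN$ by its value at $(B\zeta,w(a))$, with a total error $O^*(n^{-\theta}n^{1-\beta})$. This gives
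\begin{equation}\label{eq:lin}
\NN(U,\Omega)-\NN(\tilde U,\tilde\Omega)=A\bigl(L_1\dot\Omega+w(a)L_2\dot U\bigr)+w(a)\bigl(0,L_0\dot U\bigr)+O^*(n^{1-\beta-\theta}),
\end{equation}
where
\[
L_2H(\zeta)=2\int K_n'(|Av|^2)\bigl[Bv\cdot\bigl(H(\zeta+v)-H(\zeta)\bigr)\bigr]\,v\,dv.
\]
By \eqref{eq:hyp} and Lemma~\ref{lem:poly}(a), the left side of \eqref{eq:lin} is a polynomial plus $O^*(n^{1-\gamma})$. The map $(v,y')\mapsto Av+(0,y')$ has a bounded inverse, and $w(a)\sim1$. Hence each of
\[
L_0\dot U,\qquad L_1\dot\Omega+w(a)L_2\dot U
\]
is a polynomial plus $O^*(n^{1-\beta'})$.

The first expression and \eqref{eq:ell} give $\phi(D)\dot U=O^*(n^{1-\beta'})$. Next apply $\phi(D)$ to the second expression. It commutes with $L_1$ and $L_2$, and $L_2$ preserves $O^*$ bounds. So $L_1\phi(D)\dot\Omega=O^*(n^{1-\beta'})$, and \eqref{eq:ell} gives $\phi^2(D)\dot\Omega=O^*(n^{1-\beta'})$. Since $\phi(D)$ annihilates $\tilde U$ and $\tilde\Omega$, evaluation at $\zeta=0$ yields
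\[
|\phi(D/n)u(a)|\ls n^{-\beta'},\qquad|\phi^2(D/n)w(a)|\ls n^{1-\beta'}.
\]
Proposition~\ref{prop:W}(b), used with $\phi$ and with $\phi^2$, completes the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:kernel}, $\kappa(\alpha)\ne0$. Clearly (a) implies (b). If (b) holds, then $\mu$ is $\gamma$-smooth of dimension $\alpha$ by Theorem~\ref{thm:converse}. If also $\gamma>2$, the limit in \eqref{eq:sat} must vanish, so $\alpha=q$. If (c) holds, Lemma~\ref{lem:direct}(a) gives $|Z_n|\gs1$ on $\XX$. Either $\alpha=q$, or $\gamma<2$ and $\eta_n=0$. In both cases Lemma~\ref{lem:direct}(b) gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Take $K_n(t)=e^{-t}$, for which $\kappa(\alpha)>0$. Then
\[
V_n(x)=n^\alpha\int_0^\infty2n^2re^{-n^2r^2}\int_{\BB(x,r)}(y-x)\,d\mu(y)\,dr.
\]
For $x\in\XX$ the inner integral is $O(r^{\alpha+\gamma})$ for all $r>0$. So $\|V_n\|_\XX\ls n^{-\gamma}$, and Theorem~\ref{thm:converse} applies.
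\end{proof}

\subsection{The Unnormalized Operator}\label{sec:unnorm}

From now on the kernels are those of Proposition~\ref{prop:kernel}. Because they change sign, a bound on $\sigma_n(1)$ does not immediately bound the measures of balls. The next lemma shows that cancellation cannot hide a concentration of mass. Its choice of an extremal scale is in the spirit of P\'olya peaks \cite{DS}.

\begin{lemma}\label{lem:detect}
Let $\mu$ be any Borel probability measure on $\SS^Q$. If $\sigma_n(1)\sim1$ on $\XX$ for all large $n$, then $\mu$ is detectable with exponent $q$.
\end{lemma}

\begin{proof}
Let $\tau_j=\sup\{n^q\mu(\BB(x,1/n)):x\in\XX,\ 1\le n\le j\}$, and suppose that $\tau_j\to\infty$. Choose $x_j$ and $n_j\le j$ attaining at least $\tau_j/2$. Then $n_j\to\infty$. Let $\nu_j$ be the image of $\mu/\mu(\BB(x_j,1/n_j))$ under $y\mapsto n_j|y-x_j|$. By the choice of $n_j$, we have $\nu_j([0,1])=1$ and $\nu_j([0,r])\ls r^q$ for $r\ge1$. A subsequence converges weakly to a nonzero measure $\nu$ on $[0,\infty)$ with the same growth bound. For $t>0$ and $m_j=\lceil n_j/t\rceil$,
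\begin{equation}\label{eq:liou}
\int K\Bigl(\frac{r^2}{t^2}\Bigr)d\nu(r)=\lim_{j\to\infty}\frac{\sigma_{m_j}(1)(x_j)}{m_j^q\,\mu(\BB(x_j,1/n_j))}=0.
\end{equation}
Since $K(0)>0$, letting $t\to0$ shows that $\nu(\{0\})=0$.

For $\delta>0$, put $p_\delta(t)=(t^{-\delta}+t^{(q+1)\delta})^{-1/\delta}\le\min(t,t^{-q-1})$. Because $\int|K(r^2/t^2)|\,d\nu(r)\ls1+t^q$, we may integrate \eqref{eq:liou} against $p_\delta(t)\,dt/t$. This gives $\int\varphi_\delta\,d\nu=0$, where
\[
\varphi_\delta(r)=\int_0^\infty K(\rho^2)\,p_\delta(r/\rho)\,\frac{d\rho}\rho .
\]
We reach a contradiction by showing that $\varphi_\delta>0$ on $(0,\infty)$ for small $\delta$.

If not, there are $\delta_i\to0$ and $r_i>0$ with $\varphi_{\delta_i}(r_i)\le0$. The function $-tp_\delta'(t)/p_\delta(t)$ takes values in $[-1,q+1]$, and its derivative with respect to $\log t$ is $O(\delta)$. So along a subsequence, $p_{\delta_i}(r_i/\rho)/p_{\delta_i}(r_i)\to\rho^s$ for some $s\in[-1,q+1]$, and these ratios are at most $\max(\rho^{-1},\rho^{q+1})$. Use Fatou's lemma near $\rho=0$, where $K>0$, and dominated convergence elsewhere. We obtain
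\[
0\ge\liminf_{i\to\infty}\frac{\varphi_{\delta_i}(r_i)}{p_{\delta_i}(r_i)}\ge\int_0^\infty K(\rho^2)\rho^{s-1}\,d\rho.
\]
The last integral is $+\infty$ if $s\le0$, and it is $\kappa(s)>0$ if $0<s\le q+1$. This contradiction proves that $\mu(\BB(x,r))\ls r^q$.

By this upper bound, the points with $|y-x|>R/n$ contribute $O(1/R)$ to $\sigma_n(1)(x)$. For a large fixed $R$, it follows that $1\ls n^q\mu(\BB(x,R/n))$ on $\XX$. This is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unnorm}]
Assume (c). A constant multiple of $\HH^q|_\XX$ is $\gamma$-smooth, because $J(\nabla u)\in W_{\gamma-1}$. Apply parts (b) and (c) of Lemma~\ref{lem:direct} to this measure and to $ff_0\in W_\gamma(\XX)$. This gives (a), which clearly implies (b).

Assume (b), at first with any $\gamma>1$. As a uniform limit of continuous functions, $f_0$ is continuous, so $f_0\sim1$. By Lemma~\ref{lem:detect}, $\mu$ is detectable with exponent $q$. On $\XX$ we have $V_n(x)=\sigma_n(\id)(x)-x\,\sigma_n(1)(x)=O(n^{-\gamma})$. So $\mu$ is $\gamma$-smooth by Theorem~\ref{thm:converse}. By \eqref{eq:moments}, $\omega_{q-1}\kappa(q)=\omega_q$, and Lemma~\ref{lem:direct}(a) shows that the density of $\mu$ is $f_0$.

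It remains to gain one derivative of $f_0$ when $\gamma>2$. Hypothesis (b) for $f=1$ and Lemma~\ref{lem:direct}(c) give
\[
n^q\int_\XX k_n(n(y-x))\bigl(f_0(y)-f_0(x)\bigr)\,d\HH^q(y)=O(n^{-\gamma}),\qquad x\in\XX.
\]
Use the chart of Section~\ref{sec:boot} for the measure $\HH^q|_\XX$, so that now $\beta=\gamma$ and $w=J(\nabla u)$. Let $g\in W_{\gamma-1}$ agree with $f_0\circ\psi$ near $0$. Then $T(U,\Omega,G)$ is $O(n^{1-\gamma})$ for $|\zeta|\le cn$ and $O^*(1)$ everywhere, so it is $O^*(n^{1-\gamma})$.

Split $G=\tilde G+\dot G$, where $\tilde G=O^*(1)$ and $\dot G=O^*(n^{2-\gamma})$. By \eqref{eq:split},
\begin{align*}
T(U,\Omega,\tilde G)&=T(\tilde U,\tilde\Omega,\tilde G)+O^*(n^{1-\gamma}),\\
T(U,\Omega,\dot G)&=w(a)L_0\dot G+O^*(n^{-1}n^{2-\gamma}).
\end{align*}
Adding these and using Lemma~\ref{lem:poly}(a), we see that $L_0\dot G$ is a polynomial plus $O^*(n^{1-\gamma})$. By \eqref{eq:ell}, $|\phi(D/n)g(a)|\ls n^{-\gamma}$, so we may take $g\in W_\gamma$. The function $(a,y')\mapsto g(a)$ extends $f_0$ locally to $\RR^N$, and a partition of unity gives $f_0\in W_\gamma(\XX)$.
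\end{proof}

\subsection{Discretization}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use the concentration argument of \cite[Section~2.7.2]{O}, which needs only the upper bound on the measures of balls. Let $|z|\le1$. By \eqref{eq:annuli}, the variables $z_j\Phi_{n,q}(x\cdot y_j)$ are $O(n^q)$ and have second moments $O(n^q)$. Also $M\ge n^{q+2\gamma}\log M$. For fixed $x$ and $C\ge1$, Bernstein's inequality therefore gives
\[
\operatorname{Prob}\bigl(|F_n(x)-\sigma_n(f)(x)|>Cn^{-\gamma}\bigr)\le2M^{-cC}.
\]
Both functions are Lipschitz on $\SS^Q$ with constant $O(n^{q+1})$, and the sphere has an $n^{-q-1-\gamma}$-net with $M^{O(1)}$ points. Taking $C$ large, we get
\begin{equation}\label{eq:conc}
\|F_n-\sigma_n(f)\|_{\SS^Q}\ls n^{-\gamma}\quad\text{with probability at least }1-M^{-2}.
\end{equation}
This applies in particular to the average $F_n^1$ formed with the labels $z_j=1$, and $\widehat R_n=F_n/F_n^1$.

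In (a), Lemma~\ref{lem:direct}(a) gives $\sigma_n(1)\sim1$ on $\XX$. So \eqref{eq:conc} yields $\|\widehat R_n-R_n(f)\|_\XX\ls n^{-\gamma}$, and Theorem~\ref{thm:main} gives \eqref{eq:sample}.

In (b), for large $M$ there is an outcome for which \eqref{eq:sample} holds, and \eqref{eq:conc} holds for the constant label and for every coordinate. For this outcome and $x\in\XX$,
\[
|V_n(x)|\ls|F_n^1(x)|\,|\widehat R_n(x)-x|+n^{-\gamma}\ls n^{-\gamma}.
\]
The left side is not random, and $n$ takes every large integer value as $M$ varies. Theorem~\ref{thm:converse} now shows that $\mu$ is $\gamma$-smooth.
\end{proof}

\section{Conclusion}

Among detectable measures, the manifold assumption is exactly what is needed for the normalized kernel average to converge at a power rate faster than $1/n$. Although the method never estimates the manifold, its error on the coordinate functions shows whether there is one, how smooth the measure is, and whether the dimension was chosen correctly.

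Three cases are not settled here.
\begin{itemize}
\item For $\gamma=2$ and $\alpha\ne q$, we have shown that $2$-smoothness is necessary, but we have not identified the saturation class.
\item For $\sigma_n$ and $1<\gamma\le2$, we have proved only a necessary condition.
\item For $R_n$ we assumed detectability. Some such hypothesis is needed for a characterization by manifolds of dimension $q$, since a finitely supported measure has $e_n=O(n^{-S})$. We do not know the weakest one.
\end{itemize}

\end{document}
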